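# Marginal Particle Filtering With Transition Mixture Proposals: Tight Bounds on the Number of Particles Saved

Claude

*Autonomous unpublished manuscript*

**Abstract—The auxiliary marginal particle filter, and its variant AMPF-IS due to Mittelman and Miller, draw particles from a mixture of transition densities. We determine how many particles the best mixture weights can save. Error is measured by the total variation distance between a returned state path and the posterior, averaged over measurements drawn from the model. Likelihoods are assumed positive and bounded. If any such filter reaches error $\varepsilon$ over $T$ steps with $N$ particles, the bootstrap filter reaches $\varepsilon+\delta$ with $(T+1)N^2/\delta$ particles. For nonsingular additive Gaussian state noise in dimension $D$, and fixed $T$ and $\delta$, AMPF-IS reaches $\varepsilon+\delta$ with $\kappa^{D+o(D)}N$ particles and as many look-ahead samples per particle, even without marginalization. Here $\kappa=\varphi e^{1/(2\varphi)}\approx2.204$ and $\varphi$ is the golden ratio. Examples show that the exponent 2 is optimal, and that $\kappa$ is the exact constant for the gain from marginalization. We also construct models in which other weights need nearly the square root of the number of particles that AMPF-IS needs.**

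***Index Terms*—Auxiliary particle filter, lower bounds, marginal particle filter, nonlinear filtering, proposal distribution.**

## I. INTRODUCTION

Consider a hidden Markov process with $X_0\sim\mu$ and

$$X_k\sim p_k(\cdot\,|X_{k-1}),\qquad Z_k\sim g_k(\cdot\,|X_k),\qquad k=1,\dots,T, \tag{1}$$

where $X_k$ is the state and $Z_k$ the measurement. An important special case has additive Gaussian state noise with a nonsingular covariance,

$$X_k=f_k(X_{k-1})+W_k\in\mathbb R^D. \tag{2}$$

Many particle filters for (1) draw their $N$ new particles from a mixture

$$q_k(x)=\sum_{i=1}^N\lambda_k^i\,p_k(x|x_{k-1}^i) \tag{3}$$

and differ in the choice of $\lambda_k$. The bootstrap filter, called SIS in [1] and here, ignores $Z_k$ when choosing it. The auxiliary particle filter [2] uses $Z_k$, and weights each particle by comparison with its own parent. The auxiliary marginal particle filter (AMPF) [3] weights each particle against the whole mixture, at a cost of $N^2$ kernel evaluations. Mittelman and Miller [1] introduced AMPF-IS, which computes $\lambda_k$ from look-ahead samples, and accelerated it with the improved fast Gauss transform. In their first experiment, 500 particles matched the root mean square error (RMSE) of 15000 SIS particles. Later work chooses $\lambda_k$ by convex optimization [4]. We ask how far this reduction in particles can go.

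The closest theoretical result is due to Crucinio and Johansen [5]. They prove that marginalization never increases the asymptotic variance, and identify the size of the gain as a harder question. Error bounds for the path returned by a particle filter appear in [6], [7], in terms of constants of the model. Chatterjee and Diaconis [8] characterize the sample size for a single importance sampling step, and [9] gives a worst case lower bound for myopic filters that is nearly logarithmic in the horizon. These results do not limit what an arbitrary rule for $\lambda_k$ can gain on a given model.

We prove two such limits for the path error defined in Section II, with positive bounded likelihoods. Fix the horizon and an additive tolerance on the error. First, no rule improves on SIS or on AMPF-IS by more than a square root of the number of particles, up to a constant factor. Second, under (2), marginalization saves at most a factor $\kappa^{D+o(D)}$, where

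$$\kappa=\varphi\,e^{1/(2\varphi)}\approx2.204,\qquad \varphi=\tfrac{1+\sqrt5}{2}. \tag{4}$$

Neither result needs mixing or smoothness. Examples show that the square root and the constant $\kappa$ are both optimal.

Section II defines the filters and the error, and Section III develops a change of measure. Section IV proves the bounds. Section V discusses their tightness and consequences, and Section VI constructs the examples. Section VII concludes.

## II. BACKGROUND

Throughout, $p_k$ and $g_k$ are densities with respect to $\sigma$-finite measures, and $g_k$ is positive and bounded. We write $X=X_{0:T}$ and $Z=Z_{1:T}$, and usually suppress the measurements:

$$g_k(x)=g_k(z_k|x),\qquad h_k(x)=p(z_k|X_{k-1}=x),$$

$$\beta_k(x)=p(z_{k+1:T}|X_k=x),\qquad \ell_k=p(z_{1:k}).$$

Set $g_0=h_0=\beta_T=\ell_0=\ell_{-1}=1$ and $\ell=\ell_T$. The density of $\mathcal N(0,vI)$ is $\gamma_v$, and $\gamma=\gamma_1$. We put $c=1/\varphi$, so that $c^2+c=1$.

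### A. Mixture Filters and the Path Error

A *mixture filter* starts from $N$ independent draws from $\mu$. At time $k$ it chooses a probability vector $\lambda_k$, using $z_{1:k}$, its own past and private randomness in any way. Independently for $j=1,\dots,N$, it then draws a parent $a_k^j\sim\lambda_k$ and a particle $x_k^j\sim p_k(\cdot\,|x_{k-1}^{a_k^j})$.

After time $T$ it selects indices $j_0,\dots,j_T$ by any rule and returns $\tilde X=(x_k^{j_k})_{k=0}^T$. It is a *path-space filter* if it always returns a line of descent, that is, $j_{k-1}=a_k^{j_k}$.

The *path error*, denoted by $\mathrm{err}$, is the total variation distance between the laws of $(\tilde X,Z)$ and $(X,Z)$. For every $F$ with values in $[0,1]$,

$$\mathbb E F(X,Z)\le \mathrm{err}+\mathbb E F(\tilde X,Z). \tag{5}$$

### B. Weights and Proposal Distributions

Put $w_0^j=1/N$ and $\hat p_k(x)=\sum_i w_{k-1}^ip_k(x|x_{k-1}^i)$. The unnormalized *marginal* and *path-space* weights are, respectively,

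$$w_k^j=\frac{g_k(x_k^j)\,\hat p_k(x_k^j)}{N q_k(x_k^j)},\qquad\quad w_k^j=\frac{g_k(x_k^j)\,w_{k-1}^a}{N\lambda_k^a}\quad(a=a_k^j). \tag{6}$$

In the first case we require $q_k>0$ wherever $\hat p_k>0$, and in the second that all $\lambda_k^i>0$. The likelihood estimate is $\hat\ell_k=\sum_jw_k^j$, with $\hat\ell_{-1}=1$ and $\hat\ell=\hat\ell_T$.

Both filters select $j_T$ with probability proportional to $w_T^{j_T}$. The path-space filter then follows parents. The marginal filter samples backward [10], taking $j_{k-1}=i$ with probability proportional to $w_{k-1}^ip_k(x_k^{j_k}|x_{k-1}^i)$. We call both *weighted filters*. Three rules are compared in [1].

*1) SIS:* $\lambda_k^i\propto w_{k-1}^i$. Both formulas in (6) give $w_k^j=g_k(x_k^j)\hat\ell_{k-1}/N$.

*2) AMPF:* $\lambda_k^i\propto w_{k-1}^i\,g_k(\mathbb E[X_k|X_{k-1}=x_{k-1}^i])$.

*3) AMPF-IS:* $\lambda_k^i\propto w_{k-1}^i\hat h_i$, where $\hat h_i$ is the average of $g_k$ over $m$ fresh independent draws from $p_k(\cdot\,|x_{k-1}^i)$.

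AMPF-IS uses marginal weights in [1]. We also consider its path-space version. We analyze both with independent sampling and exact kernel sums.

## III. FILTERING WITH A FROZEN PATH

Fix a weighted filter, measurements $z$ and a path $x$. In the *frozen run*, at each time $k$ a uniformly random slot $j_k$ receives $x_k$. Its parent is $j_{k-1}$ in the path-space case. In the marginal case its parent is drawn with probabilities proportional to $\lambda_k^ip_k(x_k|x_{k-1}^i)$. Everything else proceeds as usual.

Write $\mathbb E_x$ for expectation over this run. Let $\mathbb P^*$ be the law obtained by drawing $(X,Z)$ from the model and freezing $X$, and let $\mathbb P$ be the ordinary law. The next identity is the conditional sequential Monte Carlo argument of [11]; see also [6], [7], and [12] for marginal filters.

*Proposition 1:* The law of the measurements, the run and $j_{0:T}$ under $\mathbb P^*$ has density $\hat\ell/\ell$ with respect to their law under $\mathbb P$. Consequently, given $z$, the output has density $\mathbb E_x[\ell/\hat\ell]$ with respect to the posterior, and

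$$\mathrm{err}\le\tfrac12\mathbb E|\hat\ell/\ell-1|=\mathbb E(1-\hat\ell/\ell)_+ . \tag{7}$$

*Proof:* Write $x_k=x_k^{j_k}$. The marginal filter selects $j_{0:T}$ with probability

$$\frac1{N\hat\ell}\prod_{k=1}^T\frac{g_k(x_k)p_k(x_k|x_{k-1})}{Nq_k(x_k)}.$$

Multiply by $\hat\ell/\ell$ and by the law of the run. The sampling density $q_k(x_k)$ of slot $j_k$ cancels. What remains is the posterior of $x$, the factor $N^{-(T+1)}$, and the law of the rest of the frozen run.

In the path-space case the $k$th factor is $g_k(x_k)\mathbf 1\{a_k^{j_k}=j_{k-1}\}/(N\lambda_k^{j_{k-1}})$ and the sampling density is $\lambda_k^{j_{k-1}}p_k(x_k|x_{k-1})$, with the same result. The consequences follow by projecting onto the selected path and the measurements. $\square$

By (7), a weighted filter that estimates the likelihood accurately has small path error.

Next define

$$B_k=\sum_jw_k^j\beta_k(x_k^j),\qquad B_{-1}=\ell,\qquad \rho_k=\frac{w_k^{j_k}\beta_k(x_k^{j_k})}{B_{k-1}}.$$

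By (6), given $z$, the past and $\lambda_k$, each unfrozen slot contributes $B_{k-1}/N$ to the mean of $B_k$. In particular, under $\mathbb P$ and given $z$, the sequence $B_k$ is a martingale ending at $\hat\ell$.

*Proposition 2:* For every event $\mathcal A$ determined by $(X,Z)$,

$$\mathrm{err}\le \mathbb P(\mathcal A^c)+\sum_{k=0}^T\mathbb E^*[\mathbf 1_{\mathcal A}\min(2,\rho_k)]. \tag{8}$$

If $\max_k\rho_k\to0$ in $\mathbb P^*$-probability along a sequence of models with fixed $T$, then $\mathbb E|\hat\ell/\ell-1|\to0$.

*Proof:* Let $y=\hat\ell/\ell$ and $\Pi=\prod_k(1+\rho_k)$. In the frozen run, $\rho_k$ is determined before the other time $k$ particles are drawn, and the conditional mean of $B_k$ is at most $(1+\rho_k)B_{k-1}$. Hence $\mathbb E_x[y/\Pi]\le1$. Since $1/y+y/\Pi\ge2\Pi^{-1/2}$,

$$1-\mathbb E_x[1/y]\le2\,\mathbb E_x[1-\Pi^{-1/2}]\le\sum_k\mathbb E_x\min(2,\rho_k).$$

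By Proposition 1, the path error is the mean of the positive part of the left side. This gives (8).

For the last claim, Hölder's inequality gives $\mathbb E^*\Pi^{-1/3}\le(\mathbb E^*y^{-1/2})^{2/3}=(\mathbb E\sqrt y)^{2/3}$. The left side tends to 1 and $\mathbb Ey=1$, so $\sqrt y\to1$ in $L^2$. $\square$

## IV. NEW BOUNDS ON THE NUMBER OF PARTICLES

The first bound holds for the general model (1). The second uses the Gaussian structure (2).

*Theorem 1:* If some mixture filter with $N$ particles has path error $\varepsilon$, then either version of SIS with $M$ particles satisfies

$$\mathrm{err}\le\varepsilon+(T+1)N^2/M. \tag{9}$$

*Proof:* For $0\le k\le l\le T$ let

$$L_{k,l}(x)=p(z_{k:l}|X_k=x)\,\ell_{k-1}/\ell_l,$$

where $z_{0:l}$ means $z_{1:l}$. For any path $x$, define $r_{-1}=1$ and

$$r_l=1+\frac1M\sum_{k=0}^lr_{k-1}L_{k,l}(x_k). \tag{10}$$

Consider the frozen SIS run, with $B_k$ defined for horizon $l$ in place of $T$. At step $k$ the mean of $B_k$ increases by at most the contribution of the frozen slot, which is $\mathbb E_x[\hat\ell_{k-1}]\,p(z_{k:l}|X_k=x_k)/M$. Summing over $k$ and using induction on $l$ gives $\mathbb E_x\hat\ell_l\le\ell_lr_l$. This expansion is essentially that of [6].

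By Proposition 1 and Jensen's inequality, the SIS output has density at least $1/r_T$ with respect to the posterior. Let $\tilde X$ be the output of the competing filter. Using (5), the SIS error satisfies

$$\mathrm{err}\le\mathbb E[1-1/r_T(X,Z)]\le\varepsilon+\mathbb E[1-1/r_T(\tilde X,Z)]. \tag{11}$$

Now implement the competitor as follows. Before it reads $Z_k$, draw $N$ independent successors of each of its $N$ particles and keep them hidden. Whenever it requests a child of particle $i$, supply the next unused successor of $i$. Its law is unchanged, and $\tilde X_k$ belongs to a list $\mathcal Y_k$ of $N^2$ points. Let $\mathcal Y_0$ be the list of initial particles.

Given $Z_{1:k-1}$ and $\mathcal Y_0,\dots,\mathcal Y_k$, the measurements $Z_{k:l}$ have density $\ell_l/\ell_{k-1}$. Therefore $\sum_{y\in\mathcal Y_k}L_{k,l}(y)$ has conditional mean at most $N^2$.

Define $\bar r_l$ by (10) with this sum in place of $L_{k,l}(x_k)$. Then $r_l(\tilde X,Z)\le\bar r_l$. Since $\bar r_{k-1}$ is determined by the conditioning variables,

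$$\mathbb E\bar r_l\le1+\frac{N^2}M\sum_{k=0}^l\mathbb E\bar r_{k-1},\qquad\text{so}\qquad\mathbb E\bar r_T\le(1+N^2/M)^{T+1}.$$

By Jensen's inequality, the last expectation in (11) is at most $1-(1+N^2/M)^{-(T+1)}\le(T+1)N^2/M$. $\square$

The second bound rests on two propositions, proved in the appendices. The first identifies the quantity that governs path-space filters. Let

$$\Lambda_k'=\frac{g_k(X_k)}{h_k(X_{k-1})},\qquad\Lambda_k=\Lambda'_k\,\frac{\beta_k(X_k)\,\ell_k}{\ell},\qquad k=0,\dots,T. \tag{12}$$

*Proposition 3:* Let $b,b'>0$ and $0<\eta\le1/4$.

a) Every path-space filter with $N$ particles satisfies

$$\mathbb P(\max_k\Lambda_k>b)\le\mathrm{err}+(T+1)N/b.$$

b) Either version of AMPF-IS, with $M\ge b/\eta^4$ particles and $m\ge4b'/\eta^2$, satisfies

$$\mathrm{err}\le\mathbb P(\max_k\Lambda_k>b\ \text{ or }\ \max_k\Lambda'_k>b')+10(T+1)\eta.$$

c) If $M,m\ge b/\eta^4$, either version satisfies $\mathrm{err}\le\mathbb P(\max_k\Lambda_k>b)+11(T+1)\eta$.

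*Proof:* See Appendix I.

The second proposition is the main inequality. Its proof is where the golden ratio enters.

*Proposition 4:* Let $S$ be any random vector in $\mathbb R^D$ and let $X=S+W$, where $W\sim\mathcal N(0,I)$ is independent of $S$. Let $Z$ be drawn from a positive bounded density $g(\cdot\,|X)$. For any probability kernel $\nu_z$, set $q(x|z)=\int\gamma(x-y)\,\nu_z(dy)$ and

$$\Gamma=\frac{q(X|Z)\,p(Z)}{p(X)\,p(Z|S)}. \tag{13}$$

There is an absolute constant $C_0$ such that, for all $t\ge1$,

$$\mathbb P\big(\log\Gamma>D\log\kappa+C_0(\sqrt{Dt}+t)\big)\le e^{-t}.$$

*Proof:* See Appendix II.

*Theorem 2:* Assume (2), and suppose that some mixture filter with $N$ particles has path error $\varepsilon$. Let $0<\delta<1$ and $t=\log(13(T+1)/\delta)$. Then both versions of AMPF-IS with $M$ particles have path error at most $\varepsilon+\delta$ whenever

$$M,\ m\ \ge\ N\kappa^D\exp\big(C(\sqrt{Dt}+t)\big), \tag{14}$$

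where $C$ is an absolute constant.

*Proof:* After a linear change of coordinates, $W_k\sim\mathcal N(0,I)$. Put $\eta=e^{-t}$.

Let $\bar q_k$ be the law of one time $k$ particle of the competitor, given $Z=z$. Then $\bar q_0=\mu$. For $k\ge1$, $\bar q_k$ is a mixture of translates of $\gamma$ that depends only on $z_{1:k}$. Let $\omega_k$ be the density of the posterior of $X_k$ given $z_{1:T}$ with respect to $\bar q_k$.

The conditional law of $\tilde X_k$ is at most $N\bar q_k$, so $\mathbb E\,\omega_k(\tilde X_k)\le N$. Markov's inequality and (5) give

$$\mathbb P(\max_k\omega_k(X_k)>N/\eta)\le\varepsilon+(T+1)\eta.$$

We have $\Lambda_0=\omega_0(X_0)$. For $k\ge1$, Bayes' rule gives $p(x_k|z_{1:T})=p(x_k|z_{1:k-1})g_k(x_k)\beta_k(x_k)\ell_{k-1}/\ell$. Hence

$$\frac{\Lambda_k}{\omega_k(X_k)}=\frac{\bar q_k(X_k)\,p(Z_k|Z_{1:k-1})}{p(X_k|Z_{1:k-1})\,h_k(X_{k-1})}.$$

The future measurements have cancelled. Conditionally on $Z_{1:k-1}$, this ratio is (13) with $S=f_k(X_{k-1})$. Proposition 4 therefore gives

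$$\mathbb P(\max_k\Lambda_k>b)\le\varepsilon+2(T+1)\eta,\qquad b=\frac N\eta\,\kappa^De^{C_0(\sqrt{Dt}+t)}.$$

Proposition 3c completes the proof, with $C=C_0+5$. $\square$

## V. ANALYSIS OF THE NEW BOUNDS

### A. Tightness

*Theorem 3:* There are models of the form (2), with $W_k\sim\mathcal N(0,I)$, that have the following properties.

a) Fix $T\ge2$ and $0<\varepsilon\le1/2$. In a family of two dimensional linear Gaussian models with parameter $A\to\infty$, AMPF-IS reaches path error $\varepsilon$ with $O(A)$ particles and $m=O(1)$. SIS needs at least $A^2/24$ particles.

b) For every $\kappa'\in(1,\kappa)$ there are $\alpha>0$ and models with $T=1$ and $D\to\infty$ in which a marginal filter with $N=\lceil e^{\alpha D}\rceil$ particles has path error tending to 0. Every path-space filter with at most $(\kappa')^DN$ particles has path error tending to 1.

c) Let $R>0$ and $G=(1-e^{-2R})/2$. There are models with $T=2$ and $D\to\infty$ in which a marginal filter with $e^{(R+o(1))D}$ particles has path error tending to 0. For every fixed $\xi>0$, either version of AMPF-IS with at most $e^{(R+G-\xi)D}$ particles has path error tending to 1, uniformly in $m$.

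The three parts are proved in Section VI. Part a) shows that the exponent 2 in Theorem 1 is optimal. Part b) shows that $\kappa$ in Theorem 2 is optimal for the path-space version, and that no other path-space filter admits a smaller constant.

In b) and c) the successful filter also has $\mathbb E|\hat\ell/\ell-1|\to0$. By (7), these separations therefore hold for likelihood estimation by weighted filters as well.

### B. Consequences for Filter Design

*1) Room for Improving AMPF-IS:* Let $0<\delta<1$ and $\eta=\delta/(13(T+1))$, and suppose that a mixture filter reaches error $\varepsilon$ with $N$ particles. Apply Theorem 1 to path-space SIS with $M_0=\lceil N^2/\eta\rceil$ particles, and then Propositions 3a and 3c with $b=M_0/\eta$. It follows that AMPF-IS reaches error $\varepsilon+\delta$ once $M,m\ge2N^2/\eta^6$.

Thus AMPF-IS can be improved by at most a square root. Theorem 3c approaches this limit, because $(R+G)/R\to2$ as $R\to0$. As $R\to\infty$, the same construction saves a factor that approaches $e^{1/2}$ per dimension.

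*2) The Need for Fast Summation:* Direct evaluation of the marginal weights takes $N^2$ kernel evaluations per step. By Theorem 1, SIS comes within $\delta$ of the same path error using $O(TN^2/\delta)$ draws and likelihood evaluations per step. If these operations have comparable costs and $T$ and $\delta$ are fixed, a directly evaluated marginal filter gains at most a constant factor in time. A larger gain requires a faster summation method, such as the one used in [1].

*3) Scope:* The proof of Theorem 1 uses only that the competitor's time $k$ particles lie in a list of $N^2$ points fixed before $Z_k$ is read. The competitor may therefore use approximate weights, or the quasi-Monte Carlo sampler of [1]. The theorems make no claim about filters judged by RMSE alone, or about proposals whose individual components depend on $Z_k$.

## VI. EXAMPLES

Below, "with high probability" means with probability tending to 1, and $O_P$ denotes a bound in probability.

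### A. Example 1: Proof of Theorem 3a

Let $X_0\sim\mathcal N(0,I_2)$ and

$$X_k^{(1)}=W_k^{(1)},\qquad X_k^{(2)}=AX_{k-1}^{(1)}+W_k^{(2)},\qquad Z_k=X_k^{(2)}+V_k,$$

where the $V_k$ are independent standard normal variables. The measurements are independent $\mathcal N(0,A^2+2)$ variables.

The law of $\Lambda'_k$ does not depend on $A$. Also $\Lambda_T=\Lambda_T'$, and for $k<T$,

$$\frac{\Lambda_k}{\Lambda'_k}=\frac{\gamma_2(Z_{k+1}-AX_k^{(1)})}{\gamma_{A^2+2}(Z_{k+1})}=O_P(A).$$

Proposition 3b, with $b=O(A)$ and $b'=O(1)$, gives the claim for AMPF-IS.

The $M$ time 1 particles of SIS are independent of $Z$, so $\mathbb EL_{1,T}(\tilde X_1)\le M$. For the true state,

$$L_{1,T}(X_1)=\frac{\gamma(V_1)\,\gamma_2(Z_2-AX_1^{(1)})}{\gamma_{A^2+2}(Z_1)\,\gamma_{A^2+2}(Z_2)}\ge\frac{A^2}{\sqrt2}\,e^{-\chi/2},$$

where $\chi$ is chi-squared with two degrees of freedom. Since $e^{-\chi/2}$ is uniform on $(0,1)$, the right side exceeds $A^2/6$ with probability above $3/4$. Markov's inequality and (5) give $3/4\le\varepsilon+6M/A^2$, so $M\ge A^2/24$. $\square$

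### B. Example 2: Proof of Theorem 3b

*1) The Model:* Fix a large $P$ and small numbers $0<\tau<\xi<1$. The Gaussian channel coding theorem [13, Ch. 9] provides a set $\mathcal S$ of $(1+P)^{D/2-o(D)}$ points of norm at most $\sqrt{PD}$, and a decoder $\hat s:\mathbb R^D\to\mathcal S$. For $S$ uniform on $\mathcal S$, it has $\hat s(S+W)=S$ with high probability.

Let $\mathcal C$ be a $\xi\sqrt D$-net of the ball of radius $\sqrt{(P+4)D}$, disjoint from $\mathcal S$, with at most $(1+2\sqrt{P+4}/\xi)^D$ points. Let $\mu$ spread mass $1-1/D$ uniformly on $\mathcal S$ and mass $1/D$ uniformly on $\mathcal C$. With an independent $V\sim\mathcal N(0,I)$, set

$$X_1=X_0+W,\qquad Z=X_1+c\,(X_1-\hat s(X_1))+\tau V.$$

With high probability $\hat s(X_1)=X_0$, and then $Z=X_0+\varphi W+\tau V$.

*2) Path-Space Filters:* Put $\sigma^2=\varphi^2+\tau^2$. The law of $(X_0,Z)$ is within $o(1)$ in total variation of the law of $(X_0,X_0+\varphi W+\tau V)$. Hence $h_1(X_0)/\gamma_{\sigma^2}(Z-X_0)\to1$ in probability. Since $g_1(X_1)=\gamma_{\tau^2}(\tau V)$,

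$$D^{-1}\log\Lambda_1\to\log(\sigma/\tau)>\log(\varphi/\tau)$$

in probability. By Proposition 3a, every path-space filter with at most $(\varphi/\tau)^D$ particles has error tending to 1.

*3) A Marginal Filter:* Let $y(z)$ be a point of $\mathcal C$ nearest to $z$. Put all of $\lambda_1$ on a particle located at $y(Z)$, and use uniform weights if there is none. Define

$$\omega=\frac{g_1(X_1)\,p(X_1)}{p(Z)\,\gamma(X_1-y(Z))}.$$

The following three statements hold with high probability.

- The posterior probability of the true $X_0$ given $X_1$ is at least $1/2$, because the decoder succeeds. Hence $p(X_1)\le2\gamma(W)/|\mathcal S|$.
- We have $p(Z)\ge\gamma_{P+4}(Z)/D$, by Markov's inequality.
- We have $\|Z\|^2\le(P+4)D$ and $\|X_1-y(Z)\|\le(c+2\xi)\sqrt D$.

Together with $\|W\|^2/D\to1$ and $\|V\|^2/D\to1$, they give $D^{-1}\log\omega\le\alpha_0+o(1)$ with high probability, where

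$$\alpha_0=\log\frac1\tau+\frac12\log\frac{P+4}{P+1}-\frac12+\frac{(c+2\xi)^2}2 .$$

Take $\alpha=\alpha_0+\xi$ and $N=\lceil e^{\alpha D}\rceil$. The prior does not depend on $\tau$. We may thus choose $\tau$ so small that $N$ times the smallest atom of $\mu$ tends to infinity.

Under $\mathbb P^*$, we then have $\rho_0\le1/(N\mu(X_0))\to0$. With high probability an unfrozen particle lies at $y(Z)$, and in that case

$$\rho_1=\frac\omega N\cdot\frac{\hat p_1(X_1)}{p(X_1)}\cdot\frac{\ell}{B_0}.$$

The first factor tends to 0 in probability. Given $(X,Z)$, the mean of $\hat p_1(X_1)$ is at most $\gamma(W)/N+p(X_1)\le2p(X_1)$, so the second factor is $O_P(1)$. The third has $\mathbb P^*$-mean 1, by Proposition 1 and the martingale property. Proposition 2 now gives $\mathbb E|\hat\ell/\ell-1|\to0$, and the path error tends to 0 by (7).

Finally, $\log(\varphi/\tau)-\alpha$ does not depend on $\tau$. As $P\to\infty$ and $\xi\to0$, it tends to $\log\varphi+(1-c^2)/2=\log\kappa$. $\square$

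### C. Example 3: Proof of Theorem 3c

In this example the useful mixture components come from particles of negligible posterior weight.

*1) The Model:* Let $n=\lceil e^{RD}\rceil$. The Gaussian source coding theorem [14] provides points $y_1,\dots,y_n$ with $\min_i\|W-y_i\|^2\le(e^{-2R}+o(1))D$ with high probability. Thus, for some $K=e^{(G-o(1))D}$, the set

$$\mathcal T=\{x:\ K\gamma(x)\le\max_i\gamma(x-y_i)\le Dn\,\gamma(x)\}$$

has standard Gaussian measure $1-o(1)$. The upper constraint follows from Markov's inequality applied to $\sum_i\gamma(W-y_i)/\gamma(W)$.

Let $J=\lceil nK\rceil$. Split $\mathcal T$ according to the nearest $y_i$. Cut each part into *good cells* of Gaussian measure $1/J$, leaving a total remainder of measure at most $n/J\to0$. Cut the rest of $\mathbb R^D$ into cells of measure $1/J$ too. This gives a partition $E_1,\dots,E_J$. Each good cell $E_z$ has a point $y(z)\in\{y_1,\dots,y_n\}$ with $\gamma(x-y(z))\ge K\gamma(x)$ on $E_z$.

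Choose $\theta$ so that $\mathcal H=\{x:x^{(1)}>\theta\}$ has Gaussian measure $1/n$, and let $x_*=(\theta,0,\dots,0)$. The model is as follows.

- $X_0=x_*$ with probability $1/n$, and $X_0=0$ otherwise.
- $X_1=X_0+W_1$, and $g_1\equiv1$.
- $f_2=0$ outside $\mathcal H$. On $\mathcal H$, $f_2(x)=y_i$ when $x^{(2)}$ lies in the $i$th of $n$ intervals of equal Gaussian measure.
- $g_2(z|x)=(1-1/D)\mathbf 1\{x\in E_z\}+1/(DJ)$ for $z=1,\dots,J$.

Since $\mathbb P(X_1\in\mathcal H)\le2/n$, the law of $Z_2$ is within $o(1)$ of uniform in total variation, and $J\ell\to1$ in probability. With high probability, $E_{Z_2}$ is good and contains $X_2$. Any filter's run up to time 1 is independent of $Z_2$.

*2) A Marginal Filter:* Take $N=Dn$. With high probability some initial particle equals $x_*$. Put half of $\lambda_1$ on it and spread the other half uniformly. Then $\hat p_1/q_1\le2$. By Chebyshev's inequality, the total time 1 weight $w^\circ$ outside $\mathcal H$ tends to 1 in probability.

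Each time 1 particle is mapped by $f_2$ to a prescribed $y_i$ with probability at least $1/(4n)$. With high probability, one of them is therefore mapped to $y(Z_2)$. Put all of $\lambda_2$ on it. In the exceptional cases use uniform weights. Outside those cases,

$$\hat\ell\ge\Big(1-\frac1D\Big)\frac{w^\circ}N\sum_{j=1}^N\mathbf 1\{x_2^j\in E_{Z_2}\}\frac{\gamma(x_2^j)}{\gamma(x_2^j-y(Z_2))}.$$

The summands are conditionally independent, lie in $[0,1/K]$ and have mean $1/J$. Their average has relative variance at most $J/(KN)\to0$. Hence $\mathbb E(1-\hat\ell/\ell)_+\to0$, and (7) applies.

*3) AMPF-IS:* At a cost of $o(1)$ in probability, we may take $Z_2$ uniform. The $M$ time 1 particles have equal weights. The fraction $\zeta$ of them in $\mathcal H$ has mean at most $2/n$.

Let $U_1$ and $U_0$ count the look-ahead draws that hit $E_{Z_2}$, from particles inside and outside $\mathcal H$ respectively. The total mixture weight of the particles in $\mathcal H$ satisfies

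$$\lambda_2(\mathcal H)\le\zeta+\frac{U_1}{1+U_0}.$$

Given the particles and $Z_2$, the two counts are independent, and $U_0$ is binomial with parameters $mM(1-\zeta)$ and $1/J$. The conditional mean of $1/(1+U_0)$ is thus at most $J/(mM(1-\zeta))$. Averaged over $Z_2$, the mean of $U_1$ is $mM\zeta/J$. Given the particles, the last fraction therefore has mean at most $\zeta/(1-\zeta)$.

It follows that $\lambda_2(\mathcal H)\le D/n$ with high probability, uniformly in $M$ and $m$. In that case $q_2\le(1+D^2)\gamma$ on $\mathcal T$. The probability that $E_{Z_2}$ is good and contains any time 2 particle is then at most $o(1)+M(1+D^2)/J$. This tends to 0 for $M\le e^{(R+G-\xi)D}$, so the path error tends to 1. $\square$

## VII. CONCLUSION

We bounded the number of particles that can be saved by choosing the weights of a transition mixture, with accuracy measured by the path error. For a fixed horizon and tolerance, the saving over SIS or AMPF-IS is at most a square root, and this exponent is optimal in both cases. With nonsingular additive Gaussian state noise, the largest gain from marginalization is the factor $\varphi e^{1/(2\varphi)}$ per dimension. The corresponding constant for the gain over AMPF-IS with marginal weights lies between $e^{1/2}\approx1.649$ and $\kappa\approx2.204$. We have not determined its exact value.

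## APPENDIX I
## PROOF OF PROPOSITION 3

a) Evaluate $\Lambda_k$ at a time $k$ particle and its parent. Given $Z_{1:k}$ and the run up to time $k$, the future measurements have density $\ell/\ell_k$. The factor $\beta_k\ell_k/\ell$ therefore has conditional mean 1. Given the parent and $Z_{1:k}$, the factor $g_k/h_k$ also has mean 1.

The sum over the $N$ particles thus has mean $N$. A path-space filter returns one of these $N$ pairs. Markov's inequality, a union bound over $k$, and (5) prove a).

b) Apply (8) with $\mathcal A=\{\max_k\Lambda_k\le b,\ \max_k\Lambda_k'\le b'\}$. We have $M\rho_0=\Lambda_0$.

For $k\ge1$, put $H=\sum_iw_{k-1}^i\hat h_i$ and $\hat h_*=\hat h_{j_{k-1}}$. In the marginal case let

$$\bar h=\frac{\sum_iw_{k-1}^ip_k(X_k|x_{k-1}^i)\hat h_i}{\hat p_k(X_k)},$$

and in the path-space case let $\bar h=\hat h_*$. In both cases the frozen weight is $g_k(X_k)H/(M\bar h)$, so

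$$M\rho_k=\Lambda_k\cdot\frac{h_k(X_{k-1})}{\hat h_*}\cdot\frac{\hat h_*}{\bar h}\cdot\frac{\ell H}{\ell_kB_{k-1}}. \tag{15}$$

We bound the three ratios under $\mathbb P^*$, starting with the last. By Proposition 1 and the martingale property, its mean is $\mathbb E[H/\ell_k]$. This equals 1, since $\hat h_i$ is unbiased for $h_k(x_{k-1}^i)$ and the martingale property also holds with horizon $k$.

The middle ratio equals 1 in the path-space case. In the marginal case, the density $\hat\ell/\ell$ does not involve the selected indices. Given the run and $j_{k:T}$, the index $j_{k-1}$ therefore has the backward sampling law under $\mathbb P^*$ as well. So this ratio also has mean 1.

For the first ratio, note that given $(X,Z)$, the quantity $\hat h_*/h_k(X_{k-1})$ is the average of $m$ independent copies of $Y=g_k(x')/h_k(X_{k-1})$, where $x'\sim p_k(\cdot\,|X_{k-1})$. By Bayes' rule, the conditional mean of $Y\mathbf 1\{Y\le b'\}$ is

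$$\vartheta=\mathbb P(\Lambda_k'\le b'\,|\,X_{k-1},Z_k).$$

Hence $\mathbb P(\Lambda'_k\le b',\ \vartheta<\eta)\le\eta$. The truncated variable has variance at most $b'\vartheta$. When $\vartheta\ge\eta$, Chebyshev's inequality shows that the average falls below $\eta/2$ with probability at most $4b'/(m\vartheta)\le\eta$.

On $\mathcal A$, outside an event of probability $4\eta$, (15) now gives $\rho_k\le2b/(\eta^3M)\le2\eta$. Each term of the sum in (8) is therefore at most $10\eta$.

c) The ratio $\Lambda'_k/\Lambda_k=p(Z_{k+1:T}|Z_{1:k})/p(Z_{k+1:T}|X_k)$ has mean 1. It exceeds $1/\eta$ for some $k$ with probability at most $(T+1)\eta$. Apply b) with $b'=b/\eta$. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 4

We partially refresh the noise. Let $V\sim\mathcal N(0,I)$ be independent of $(S,W,Z)$, and put

$$W'=cW+\sqrt c\,V,\qquad X'=S+W',\qquad\Delta=X'-X=-c^2W+\sqrt c\,V.$$

Since $c^2+c=1$, we have $W'\sim\mathcal N(0,I)$ and $\Delta\sim\mathcal N(0,2c^2I)$. In particular, $X'$ has the same density $p$ as $X$.

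Let $\tilde q(x|z)=\int\gamma_\varphi(x-y)\,\nu_z(dy)$. Then $\Gamma=F_1F_2F_3F_4$, where

$$F_1=\frac{\tilde q(X'|Z)\,p(Z)\,\gamma(W')}{p(X')\,p(Z|S)\,\gamma_c(\sqrt cV)},\qquad F_2=\frac{p(X')}{p(X)},$$

$$F_3=\frac{\gamma_c(\sqrt cV)}{\gamma(W')},\qquad F_4=\frac{q(X|Z)}{\tilde q(X'|Z)}.$$

Put $d=\sqrt{Dt}+t$. We use the standard fact that a chi-squared variable with $D$ degrees of freedom is within $2d$ of $D$, except with probability $2e^{-t}$. Each of the four bounds below fails with probability $O(e^{-t})$, and all implied constants are absolute.

*1) The Factor $F_1$:* Given $(S,W,Z)$, the density of $X'$ is $\gamma_c(x'-S-cW)$. The conditional mean of $F_1$ is therefore

$$\frac{p(Z)}{p(Z|S)}\int\frac{\tilde q(x'|Z)\,\gamma(x'-S)}{p(x')}\,dx'.$$

Averaging over $Z$ given $S$, and then over $S$, gives $\iint p(z)\tilde q(x'|z)\,dx'\,dz=1$. By Markov's inequality, $\log F_1\le t$.

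*2) The Factor $F_2$:* We use the rotation argument of Maurey and Pisier [15] and the identity $\nabla\log p(x)=-\mathbb E[W|X=x]$, which serves a similar purpose in [16].

Let $W_\theta=W\cos\theta+V\sin\theta$ and $\theta_0=\arccos c<1$, so that $W_{\theta_0}=W'$. Then

$$\log F_2=\int_0^{\theta_0}\nabla\log p(S+W_\theta)\cdot\dot W_\theta\,d\theta.$$

Here $\dot W_\theta$ is standard normal and independent of $S+W_\theta$, which has the law of $X$. For $0<s\le1/2$, two applications of Jensen's inequality give

$$\mathbb EF_2^s\le\mathbb E\,e^{s^2\|\nabla\log p(X)\|^2/2}\le\mathbb E\,e^{s^2\|W\|^2/2}=(1-s^2)^{-D/2}\le e^{s^2D}.$$

Markov's inequality with $s=\min(1/2,\sqrt{t/D})$ gives $\log F_2\le2d$.

*3) The Factor $F_3$:* Directly,

$$\log F_3=\frac D2\log\varphi+\frac{\|W'\|^2-\|V\|^2}2\le\frac D2\log\varphi+2d.$$

*4) The Factor $F_4$:* Let $y$ have the law $\gamma(X-y)\nu_Z(dy)/q(X|Z)$, and put $u=X-y$. Then $1/F_4$ is the mean, under this law, of

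$$\frac{\gamma_\varphi(u+\Delta)}{\gamma(u)}=\varphi^{-D/2}\exp\Big(\frac{c^2}2\|u\|^2-c\,u\cdot\Delta-\frac c2\|\Delta\|^2\Big).$$

This function is convex in $u$, so Jensen's inequality allows us to replace $u$ by its mean. Write that mean as $s\mathbf e$, where the unit vector $\mathbf e$ depends only on $(X,Z)$. Optimizing over $s$ gives

$$\log F_4\le\frac D2\log\varphi+\frac12(\mathbf e\cdot\Delta)^2+\frac c2\|\Delta\|^2.$$

Now $|\mathbf e\cdot\Delta|\le c^2\|W\|+|\mathbf e\cdot V|$. The variable $\mathbf e\cdot V$ is standard normal, because $V$ is independent of $(X,Z)$. Hence

$$\log F_4\le\frac D2\log\varphi+\Big(\frac{c^4}2+c^3\Big)D+O(d).$$

Since $c+2=c^{-2}$, we have $c^4/2+c^3=c/2$. Adding the four bounds gives

$$\log\Gamma\le D\Big(\log\varphi+\frac c2\Big)+O(d)=D\log\kappa+O(d),$$

except with probability $O(e^{-t})$. Increasing $t$ by an absolute constant, and enlarging $C_0$, reduces this probability to $e^{-t}$. $\square$
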